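# Sharp limits of spectral robustness for two interconnected cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two cliques of $N$ nodes, joined by $\alpha N^2$ uniformly random oriented edges in one direction and $\beta N^2$ in the other. Order the adjacency eigenvalues by modulus. Rădulescu conjectured that the standard deviation of the real part, maximized over the densities, decreases like $N^{-1/2}$ for the first eigenvalue and grows logarithmically for the second.

We determine both maxima asymptotically. The first is $(3-2\sqrt2)/\sqrt{2N}+O(1/N)$. The second converges to exactly $1$, so the logarithmic conjecture is false. For the lower bound, we construct densities, depending on $N$, along which the second eigenvalue converges in law to a fair random sign. Along other densities it converges to $-1$, although the second eigenvalue of the mean matrix converges to $+1$.

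In these examples, each node lacks about one outgoing edge on average. The missing edges form a barely subcritical graph, and the trees attached to its cycles determine which eigenvalue comes second.

**Keywords:** oriented graph; edge density; adjacency spectrum; robustness; second eigenvalue; branching process.

## 1. Introduction

### 1.1 Network architecture and spectral robustness

The number of connections between two modules of a network may be known when their positions are not. It is then natural to ask how much of the spectrum these numbers determine. Motivated by feedback circuits in the brain, Rădulescu [13] studied this question for the adjacency matrix

$$T=\begin{pmatrix}M&A\\B&M\end{pmatrix}.$$

Here $M$ is the $N\times N$ matrix of ones, and $A,B$ are binary matrices with exactly $\alpha N^2$ and $\beta N^2$ ones. The average of $T$ over all configurations has leading eigenvalues

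$$\mu_1=N+N\sqrt{\alpha\beta},\qquad \mu_2=N-N\sqrt{\alpha\beta}.$$

Conjecture 2.4 of [13], based on simulations with $N\le20$, includes three predictions about the leading eigenvalues $\lambda_1,\lambda_2$ of $T$.

- Part (ii): their mean real parts differ from $\mu_1,\mu_2$ by errors that tend to zero.
- Part (iv): the largest standard deviation of $\lambda_1$ over all densities has order $N^{-1/2}$.
- Part (v): the largest standard deviation of $\operatorname{Re}\lambda_2$ grows logarithmically.

These would improve the error $o(N^{1/2+\epsilon})$ that Juhász [10] obtained for random block matrices. We determine how far the improvement can go.

### 1.2 Leading eigenvalues of random graphs

**Separated eigenvalues.** For a dense non-oriented graph with independent edges, the first eigenvalue has fluctuations of order one [7]. Janson [9] showed that fixing the number of edges lowers their order to $N^{-1/2}$. For oriented graphs with independent edges, Coste and Stephan [3] located the outliers of sparse models. Hazra and Passuello [8] proved Gaussian fluctuations of outliers when the degrees are sublinear and exceed a power of $\log N$. These results concern eigenvalues separated from the rest of the spectrum. A maximum over all densities must also cover the cases in which separation fails.

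**Sparse oriented graphs.** Coste [2] adapted the characteristic polynomial method of Bordenave, Chafaï and García-Zelada [1] to oriented graphs of constant mean degree $d$. For $d<1$, he described the nonzero spectrum as a random collection of roots of unity. For $d>1$, Coste and Zhu [4] proved that the second eigenvalue has limiting modulus $\sqrt d$.

### 1.3 The graph of missing edges

Write $T=J-H$, where $J$ is the $2N\times2N$ matrix of ones. Then $H$ is the adjacency matrix of the missing edges. Its mean out-degrees in the two modules $X$ and $Y$ are

$$a_N=N(1-\alpha),\qquad b_N=N(1-\beta).$$

If these converge to $a,b$, then $\mu_2\to(a+b)/2$. When this limit is less than one, the cycles of $H$ produce eigenvalues of $T$ near roots of unity. Their moduli all tend to one, so the limiting spectrum does not identify $\lambda_2$. We compute the moduli to order $1/N$ and show that, near $a=b=1$, the largest usually belongs to an eigenvalue close to $-1$ or $+1$. The imbalance $a-b$ controls the odds between these two outcomes.

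The paper is organized as follows. Section 2 states the results and proves the estimates that hold across all densities. Section 3 constructs the examples. Section 4 compares the results with the conjecture and with earlier methods. Two auxiliary lemmas are proved in the appendices.

## 2. Dependence of the leading eigenvalues on edge density and network size

**Definition 2.1.** A *density pair* is a pair $(\alpha,\beta)\in[0,1]^2$ with $\alpha N^2$ and $\beta N^2$ integers. The blocks $A,B$ are independent and uniform among binary matrices with these numbers of ones. Eigenvalues are ordered by decreasing modulus, with $\lambda_1$ the Perron root and other ties broken arbitrarily. We write $\sigma_j$ for the standard deviation of $\operatorname{Re}\lambda_j$.

**Theorem 2.2.** *Uniformly over density pairs,*

$$\mathbb E\lambda_1=\mu_1+O(1/N),\qquad \sigma_1=\frac{\sqrt{\alpha(1-\alpha)\beta(1-\beta)}}{(1+\sqrt{\alpha\beta})\sqrt{2N}}+O(1/N).$$

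*In particular, $\max_{\alpha,\beta}\sigma_1=(3-2\sqrt2)/\sqrt{2N}+O(1/N)$.*

**Theorem 2.3.** *Consider any sequence of density pairs with $N\to\infty$.*

*(a) If $\liminf\mu_2>1$, then $\mathbb E|\lambda_2-\mu_2|^2\to0$.*

*(b) If $\limsup\mu_2\le1$, then $\mathbb E(|\lambda_2|-1)_+^2\to0$.*

The main result shows that (b) leaves no room for improvement.

**Theorem 2.4.** *For every $q\in[0,1]$, there are density pairs, one for each $N$, with $a_N,b_N\to1$, such that $\lambda_2$ converges in law to a variable equal to $+1$ with probability $q$ and to $-1$ with probability $1-q$. For $q=0$, one can take $\alpha=\beta$.*

**Corollary 2.5.** *As $N\to\infty$,*

$$\max_{\alpha,\beta}\sigma_2\longrightarrow1,\qquad \max_{\alpha,\beta}\big|\mathbb E\operatorname{Re}\lambda_2-\mu_2\big|\longrightarrow2.$$

**Proof.** For the upper bounds, take maximizing pairs, pass to a subsequence on which $\mu_2$ converges in $[0,\infty]$, and apply Theorem 2.3. For the lower bounds, use Theorem 2.4 with $q=1/2$ and $q=0$. In both cases $\mu_2\to1$, so Theorem 2.3(b) makes $|\lambda_2|^2$ uniformly integrable. $\square$

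**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line, and $N$ is large. Put $e=N^{-1/2}\mathbf 1\in\mathbb R^N$, $U=A-\alpha M$ and $V=B-\beta M$. Then $T=QDQ^\top+Z$, where

$$Q=\begin{pmatrix}e&0\\0&e\end{pmatrix},\qquad D=N\begin{pmatrix}1&\alpha\\\beta&1\end{pmatrix},\qquad Z=\begin{pmatrix}0&U\\V&0\end{pmatrix}.$$

Let $u=N\alpha(1-\alpha)$ and $v=N\beta(1-\beta)$. We have

$$\lambda_1\ge N,\qquad |\lambda_2|\le\sqrt2N,\qquad u+v\le a_N+b_N\le2\mu_2. \tag{1}$$

These follow, respectively, from monotonicity of the Perron root, Schur's inequality $\sum|\lambda_j|^2\le\sum T_{jk}^2$, and the arithmetic–geometric mean inequality.

In the *independent model*, the entries of $A,B$ are independent Bernoulli variables with means $\alpha,\beta$. By Lemma A, the expectation of a nonnegative polynomial of degree $m$ in the entries is at most $Cm^4$ times its expectation in the independent model.

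### 2.1 Estimates using a two-dimensional reduction

If $\alpha\beta=0$, then $T$ is block triangular and $\lambda_1=\lambda_2=\mu_1=\mu_2=N$. We therefore assume $\alpha,\beta\ge N^{-2}$.

For a real array $(c_{jk})$ with sum zero, sampling without replacement gives

$$\mathbb E\Big(\sum c_{jk}V_{jk}\Big)^2=\frac{N^2}{N^2-1}\,\beta(1-\beta)\sum c_{jk}^2. \tag{2}$$

The vectors $Ue$ and $U^\top e$ are orthogonal to $e$, and each has expected squared norm $uN/(N+1)$. Applying (2) conditionally on $U$, we find that $\Lambda=e^\top UVe+e^\top VUe$ satisfies

$$\mathbb E\Lambda=0,\qquad \mathbb E\Lambda^2=(2+O(1/N))\,uv/N. \tag{3}$$

Each of its two summands has half of this second moment.

In the independent model, the row sums of $U$ are independent. Their second moments are at most $N\alpha$, and their fourth moments are at most $N\alpha+3(N\alpha)^2$. Since $\alpha\le(N\alpha)^2$, Lemma A gives

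$$\mathbb E\|Ue\|^4=\mathbb E\|U^\top e\|^4\le C(N\alpha)^2. \tag{4}$$

An $N\times N$ matrix with independent centered entries bounded by one has norm at most $C(\sqrt N+t)$ with probability at least $1-2\exp(-t^2)$ [14, Theorem 4.4.5]. The prescribed number of ones in a block is the mode of the binomial law, so it has probability at least $1/(N^2+1)$. Hence $\|Z\|\le C\sqrt N$ outside an event of probability at most $\exp(-N)$. We discard this event for the rest of the subsection. Its contribution to the moments of $\lambda_1,\lambda_2,\Lambda$ is negligible, since these variables are bounded by powers of $N$.

Let $\Pi=I-QQ^\top$, and note that $Q^\top ZQ=0$. By the Schur complement formula, the eigenvalues of $T$ in $|z|>\|Z\|$ are the zeros, with multiplicity, of $\det(z-D-\Sigma(z))$, where

$$\Sigma(z)=\sum_{k\ge1}z^{-k}Q^\top(Z\Pi)^kZQ.$$

Conjugation by $\operatorname{diag}(\sqrt\alpha,\sqrt\beta)$ multiplies the upper right entry by $\sqrt{\beta/\alpha}$ and the lower left entry by $\sqrt{\alpha/\beta}$. Denote the resulting matrices by $\widetilde D$ and $\widetilde\Sigma$. The matrix $\widetilde D$ is symmetric, with eigenvalues $\mu_1,\mu_2$ and eigenvectors $(1,\pm1)/\sqrt2$. Thus every zero $z$ lies within $\|\widetilde\Sigma(z)\|$ of $\mu_1$ or $\mu_2$.

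Let $\delta(r)=\sup_{|z|\ge r}\|\widetilde\Sigma(z)\|$. Define $\delta'(r)$ in the same way, with the term $k=1$ omitted. Put

$$\tau=\max\big(\sqrt{\alpha/\beta},\sqrt{\beta/\alpha}\big)\le\min\big(N,(\alpha\beta)^{-1/2}\big).$$

**Lemma 2.6.** *For $N^{3/4}/2\le r\le N$,*

$$\delta(r)\le C\Big(\frac Nr+\frac{\tau N^{3/2}}{r^2}\Big),\qquad \|\delta'(r)\|_{L^2}\le\frac{CN^2}{r^3},\qquad \|\delta(r)\|_{L^2}\le C\Big(\frac{\sqrt{uv/N}}r+\frac{N^2}{r^3}\Big).$$

**Proof.** The $k$th term of $\Sigma$ has norm at most $\|Z\|^{k+1}/r^k$. It is diagonal for odd $k$ and off-diagonal for even $k$. This proves the first bound, and shows that the odd terms with $k\ge3$ contribute at most $CN^2/r^3$.

For even $k$, the upper right entry after conjugation has modulus at most

$$\sqrt{\beta/\alpha}\;\|U^\top e\|\,\|Ue\|\,\|Z\|^{k-1}r^{-k}.$$

By (4), the sum over even $k\ge4$ has $L^2$ norm at most $CN^{5/2}/r^4$. For $k=2$, the entry equals $\sqrt{\beta/\alpha}\;e^\top UVUe/z^2$. By (2) and (4), it contributes at most $CN/r^2$ in $L^2$. Both bounds are $O(N^2/r^3)$, and the lower left entry is treated symmetrically.

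Finally, the term $k=1$ is $z^{-1}\operatorname{diag}(e^\top UVe,\,e^\top VUe)$, to which (3) applies. $\square$

The correction term in the next statement was derived in [13, Proposition 2.6]. What we add is a uniform bound on the remainder.

**Proposition 2.7.** *Uniformly over density pairs,*

$$\Big\|\lambda_1-\mu_1-\frac{\Lambda}{2\mu_1}\Big\|_{L^2}\le\frac CN.$$

*If $\mu_2\ge N^{3/4}$, then also $\|\lambda_2-\mu_2\|_{L^2}\le CN^{-1/4}$.*

**Proof.** Let $\delta=\delta(N)$. Since $\lambda_1\ge N$, it is at least as close to $\mu_1$ as to $\mu_2$. Hence $|\lambda_1-\mu_1|\le\delta$. If $\alpha\beta\le1/N$, then $uv\le N$, and both $\delta$ and $\Lambda/\mu_1$ have $L^2$ norm $O(1/N)$.

Otherwise, $\delta\le C$, $\|\delta\|_{L^2}\le CN^{-1/2}$ and $\lambda_1-\mu_2\ge\sqrt N$. Write $(S_{ij})$ for $\widetilde\Sigma(\lambda_1)$ in the eigenbasis of $\widetilde D$. The equation

$$(\lambda_1-\mu_1-S_{11})(\lambda_1-\mu_2-S_{22})=S_{12}S_{21}$$

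gives $|\lambda_1-\mu_1-S_{11}|\le C\delta/\sqrt N$. Moreover, $|S_{11}-\Lambda/(2\lambda_1)|\le\delta'(N)$. Since $|\Lambda|\le CN$, replacing $\lambda_1$ by $\mu_1$ in this denominator costs at most $C\delta/N$. The first assertion follows.

For the second, let $\delta=\delta(\mu_2/2)$. If $\mu_2\le N/2$, then $\tau\le2$ and $\delta\le CN^{1/4}$. Otherwise, $\delta\le C\sqrt N$. In both cases $\delta<\mu_2/2$.

For $0\le t\le1$, the zeros of $\det(z-\widetilde D-t\widetilde\Sigma(z))$ in $|z|\ge\mu_2/2$ stay in the closed discs of radius $\delta$ about $\mu_1,\mu_2$. By continuity in $t$, there are exactly two zeros, one in each disc if the discs are disjoint. Thus $|\lambda_2-\mu_2|\le3\delta$. Lemma 2.6 and the bound $uv\le\mu_2^2$ complete the proof. $\square$

**Proof of Theorem 2.2.** The mean and standard deviation follow from Proposition 2.7 and (3). With $x=\sqrt{\alpha\beta}$, we have $(1-\alpha)(1-\beta)\le(1-x)^2$, with equality when $\alpha=\beta$. The maximum of $x(1-x)/(1+x)$ is $3-2\sqrt2$, attained at $x=\sqrt2-1$. Density pairs approximate this point to within $N^{-2}$. $\square$

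### 2.2 Estimates using the characteristic polynomial

It remains to treat $\mu:=\mu_2\le N^{3/4}$. Here we follow the strategy of [1, 2], and keep track of tail probabilities. Put $\kappa=\max(1,\mu)$ and

$$F(w)=\det(I-wZ),\qquad G(w)=Q^\top(I-wZ)^{-1}Q.$$

The matrix determinant lemma gives $\det(I-wT)=F\det(I-wDG)$, that is,

$$\det(I-wT)=(1-\mu_1w)(1-\mu w)F-w\operatorname{tr}\big(DF(G-I)\big)+w^2\mu_1\mu\,F(\det G-1). \tag{5}$$

**Lemma 2.8.** *Write $F=1+\sum_{m\ge2}f_mw^m$, where only even $m$ occur. Let $\sum_{m\ge1}g_mw^m$ be $F(\det G-1)$ or an entry of $F(G-I)$. Then*

$$\mathbb Ef_m^2\le Cm^4\mu^m,\qquad \mathbb Eg_m^2\le Cm^5\mu^m/N,\qquad \mathbb Ef_2^4\le C\kappa^4.$$

**Proof.** We compute in the independent model and then apply Lemma A. For any $2\times2$ matrix $\Theta$,

$$\det(I-wZ+Q\Theta Q^\top)=F\big(1+\operatorname{tr}(\Theta G)+\det\Theta\det G\big).$$

Hence $f_m,g_m$ are homogeneous polynomials of degree $m$ that are affine in each entry of $Z$. Their second moments are therefore unchanged if the entries are replaced by independent centered Gaussians with the same variances. By orthogonal invariance, we may then replace $e$ by a coordinate vector. The columns of $Q$ now mark two nodes $x\in X$ and $y\in Y$.

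The coefficient $f_{2k}$ is a signed sum over collections of disjoint oriented cycles with $2k$ edges in total. There are $\binom Nk^2k!^2\le N^{2k}$ such collections. Their monomials are orthogonal, each with second moment $(uv/N^2)^k$. Thus $\mathbb Ef_{2k}^2\le(uv)^k$.

The polynomials $FG_{11}$, $FG_{22}$ and $F\det G$ are the principal minors of $I-wZ$ obtained by deleting $x$, $y$, or both. Subtracting $F$ leaves only collections that meet a deleted node. These form a fraction at most $2k/N$ of all collections, which gives the bound $2k(uv)^k/N$.

The coefficient of $w^{2k+1}$ in $FG_{12}$ is a signed sum over a path from $x$ to $y$ together with disjoint cycles. Adding the edge $y\to x$ produces a cycle collection with $2k+2$ edges, one of them prescribed. There are at most $(k+1)N^{2k}$ of these. The second moment is therefore at most $(k+1)u(uv)^k/N$. The entry $FG_{21}$ is symmetric.

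Finally, $f_2=-\sum U_{jk}V_{kj}$ is a sum of independent centered variables bounded by one, with total variance $uv$. Its fourth moment is at most $uv+3(uv)^2$. The claims follow from (1). $\square$

Let $\Xi(r)$ be the sum of $\sum_m|g_m|r^{-m}$ over the five polynomials in Lemma 2.8. Let $F_*(r)=\inf_{|z|\ge r}|F(1/z)|$. For each $\eta>0$,

$$\|\Xi(r)\|_{L^2}\le \frac{C_\eta\sqrt{\kappa/N}}r\quad\text{if } r\ge(1+\eta)\sqrt\kappa,\qquad\quad \mathbb P\big(F_*(r)\le\tfrac12\big)\le\frac{C\kappa^4}{r^8}\quad\text{if } r\ge2\sqrt\kappa. \tag{6}$$

The second bound uses the fourth moment of $f_2$ and the second moments of the other coefficients.

For $r\le|z|\le\sqrt2N$, we have $|z-\mu_1|\ge N/2$. So, for $z\ne\mu$, equation (5) becomes

$$z^2\det(I-T/z)=(z-\mu_1)(z-\mu)\big(F(1/z)+\mathcal R(z)\big),\qquad |\mathcal R(z)|\le C\,\frac{|z|+\mu}{|z-\mu|}\,\Xi(r).$$

This has two consequences:

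$$r>\mu,\quad F_*(r)>C\,\frac{r+\mu}{r-\mu}\,\Xi(r)\quad\Longrightarrow\quad|\lambda_2|<r; \tag{7}$$

$$0<s\le\mu-r,\quad F_*(r)>C\,\frac\mu s\,\Xi(r)\quad\Longrightarrow\quad|\lambda_2-\mu|<s. \tag{8}$$

In (7), the annulus $r\le|z|\le\sqrt2N$ contains no eigenvalue. In (8), Rouché's theorem shows that it contains exactly one, which lies in $|z-\mu|<s$. Both conclusions then follow from (1).

**Proof of Theorem 2.3.** By Proposition 2.7 and passage to subsequences, we may assume that $\mu\le N^{3/4}$ and that $\mu$ converges in $[0,\infty]$. By (6) and (7),

$$\mathbb P(|\lambda_2|\ge r)\le\frac{C\kappa^4}{r^8}+\frac{C\kappa}{Nr^2}\qquad(r\ge2\kappa). \tag{9}$$

Suppose first that $\mu\to\infty$. Taking $r=\mu/2$ in (8) gives

$$\mathbb P(|\lambda_2-\mu|\ge s)\le\frac C{\mu^4}+\frac{C\mu}{Ns^2}\qquad(0<s\le\mu/2).$$

By monotonicity, this holds up to $s=3\mu$ with a larger constant. Integrate against $2s\,ds$, using the trivial bound below $\sqrt{\mu/N}$ and (9) between $3\mu$ and $2N$. We obtain

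$$\mathbb E|\lambda_2-\mu|^2\le C\Big(\frac1{\mu^2}+\frac{\mu\log N}N\Big)\longrightarrow0.$$

Suppose now that $\mu$ is bounded. We may assume that $a_N\to a$ and $b_N\to b$. Put $d=(a+b)/2$, $p=ab$ and $\kappa_0=\max(1,d)$, so that $\mu\to d$. Integrating (9) shows that $|\lambda_2|^2$ is uniformly integrable. It therefore suffices to prove convergence in probability.

With $A'=M-A$ and $B'=M-B$, we have

$$UV=(A'-a_Nee^\top)(B'-b_Nee^\top).$$

Expand $\operatorname{tr}(UV)^k$ for fixed $k$. A term with $j\ge1$ rank-one factors is a product of normalized walk counts, and tends to $(-1)^jp^k$ by Lemma B(i). These limits sum to $-p^k$. The remaining term counts closed walks. Hence, jointly in law,

$$\operatorname{tr}(UV)^k\longrightarrow\chi_k:=\sum_{\ell\mid k}\ell\,\mathcal N_\ell-p^k,$$

where the $\mathcal N_\ell$ are independent Poisson variables with means $p^\ell/\ell$. Since $p\le\kappa_0^2$,

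$$\mathbb E|\chi_k|\le\sqrt{kp^k}+\sum_{\ell\le k/2}p^\ell\le2k\kappa_0^k.$$

Lemma 2.8 gives tightness of $F(w)=\det(I-w^2UV)$ as an analytic function on $|w|<\kappa_0^{-1/2}$. The traces identify its limit in law as $\exp(-\sum_k\chi_kw^{2k}/k)$. This series converges almost surely on the disc, so the limit has no zeros there.

For every fixed $r>\sqrt{\kappa_0}$, it follows that $F_*(r)$ has a strictly positive limit in law, while $\Xi(r)\to0$ in probability. If $d>1$, apply (8) with $\sqrt d<r<d$ and arbitrarily small $s$. If $d\le1$, apply (7) with any $r>1$. $\square$

## 3. Dependence of the second eigenvalue on the missing edges

Throughout this section, $a,b>0$ and

$$d=\frac{a+b}2\le1,\qquad h=\frac{a-b}2,\qquad p=ab=1-\varepsilon<1.$$

### 3.1 Cycles and the splitting of roots of unity

A *decorated cycle* of half-length $\ell$ is an oriented cycle on nodes $0,\dots,2\ell-1$, with a finite in-tree and a finite out-tree attached at each node. Even nodes have type $X$, and types alternate along every edge.

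Define a random finite collection $\mathcal K$ as follows. Independently for each $\ell\ge1$, take a Poisson number of cycles of half-length $\ell$, with mean $p^\ell/\ell$. Decorate them with independent branching trees with Poisson offspring. In an out-tree, nodes of types $X,Y$ have offspring means $a,b$. In an in-tree, the means are $b,a$. By Lemma B(ii), $\mathcal K$ is the limit of the part of $H$ formed by walks that meet a cycle.

For a decorated cycle $\gamma$, let $s_j(w)$ and $t_j(w)$ be the sums of $w^{\mathrm{depth}}$ over the in-tree and out-tree at $j$, including the root. For $\omega^{2\ell}=1$, set

$$\hat s(\omega)=\sum_j\omega^{-j}s_j(\omega),\qquad \hat t(\omega)=\sum_j\omega^jt_j(\omega),\qquad \rho_\gamma(\omega)=\frac{\hat s(\omega)\,\hat t(\omega)}{2\ell}.$$

Call $\omega$ a *root* of $\mathcal K$ if $\omega^{2\ell}=1$ for at least one of its cycles. Let $\rho(\omega)$ be the sum of $\rho_\gamma(\omega)$ over those cycles. For $d<1$, the *score* of a root is

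$$\psi(\omega)=-\operatorname{Re}\frac{\rho(\omega)}{\phi(\omega)},\qquad\text{where}\quad \phi(w)=\frac{2(1+dw)}{1-pw^2}. \tag{10}$$

A root is *dominant* if its score is positive and maximal. Note that $\psi(1)<0$ whenever $\mathcal K$ is nonempty.

**Proposition 3.1.** *Suppose that $a_N\to a$, $b_N\to b$ and $d<1$. One can couple $T$ with $\mathcal K$ so that, on the event that a dominant root exists, the distance from $\lambda_2$ to $\{-\bar\omega:\omega\text{ dominant}\}$ tends to zero in probability.*

**Proof.** Use Lemma B(ii) to identify the decorated cycles of $H$ with $\mathcal K$, outside an event of vanishing probability. Let $W(w)=\mathbf 1^\top(I-wH)^{-1}\mathbf 1$ be the generating function of walks in $H$. The matrix determinant lemma gives

$$\det(I+wT)=\big(1+wW(w)\big)\prod_\gamma(1-w^{2\ell_\gamma}). \tag{11}$$

A zero $w$ corresponds to the eigenvalue $-1/w$.

A walk that meets $\gamma$ enters through an in-tree, travels along the cycle, and leaves through an out-tree. Thus $W=W_0+\sum_\gamma W_\gamma$, where $W_0$ counts walks avoiding all cycles and

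$$W_\gamma(w)=\frac{\sum_{j,k}s_j(w)\,t_k(w)\,w^{(k-j)\bmod2\ell}}{1-w^{2\ell}}.$$

The walks counted by $W_0$ are paths. By Lemma B(i), each coefficient of $W_0/N$ converges in probability to that of $\phi$. Its expectation is at most the corresponding coefficient of $\phi$ with parameters $a_N,b_N$. Fix $1<R<1/d$. Since $R<p^{-1/2}$, the tails are summable, and $W_0/N\to\phi$ uniformly on $|w|\le R$, in probability.

By passing to almost surely convergent subsequences, we may treat $\mathcal K$ as fixed and this convergence as deterministic. After division by $N$, the right side of (11) tends to $w\phi(w)\prod_\gamma(1-w^{2\ell_\gamma})$. The function $\phi$ has no zeros in $|w|\le R$. By Hurwitz's theorem, one zero of (11) tends to $0$, and it gives $\lambda_1$. All other zeros in the disc tend to roots of $\mathcal K$, with $m$ zeros tending to a root shared by $m$ cycles.

Near such a root $\omega$, write $\sum_\gamma W_\gamma(w)=g(w)/(1-w/\omega)$. The function $g$ is analytic there, and $g(\omega)=\rho(\omega)$. Hence $m-1$ of the zeros equal $\omega$, and the last one solves

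$$(1-w/\omega)\big(1/w+W_0(w)\big)+g(w)=0.$$

It follows that

$$\frac w\omega=1+\frac{\rho(\omega)+o(1)}{N\phi(\omega)}.$$

The corresponding eigenvalue tends to $-\bar\omega$ and has modulus $1+(\psi(\omega)+o(1))/N$. There are finitely many roots, so the proposition follows. $\square$

### 3.2 Scores near the critical density

The network size no longer appears in the problem. From now on, $\varepsilon$ is smaller than a suitable absolute constant. Since $h^2=d^2-p\le\varepsilon$, we have $a,b\in[1/2,2]$. We first show that some root has a large positive score.

**Lemma 3.2.** *There are absolute constants $c_1,\ell_0>0$ such that the following holds for $\ell_0\le\ell\le1/\varepsilon$.*

*(i) With probability at least $1/\ell$, an in-tree or out-tree has height less than $\ell/3$ and at least $c_1\ell^2$ nodes of the same type as its root. We call such a tree heavy.*

*(ii) If $d<1$ and $\omega=\exp(\pi i/\ell)$, then with probability at least $c$, a decorated cycle $\gamma$ of half-length $\ell$ satisfies*

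$$-\operatorname{Re}\big(\rho_\gamma(\omega)/\phi(\omega)\big)\ge c\ell^2.$$

**Proof.** (i) Let $L_k$ count the nodes at depth $2k$. This is a branching process with offspring mean $p$ and variance at most $3$. Let $y_k=\mathbb P(L_k>0)$. Up to exchanging $a$ and $b$,

$$y_{k+1}=1-\exp\big(-a(1-\exp(-by_k))\big)\le1-\exp(-y_k)\le\frac{y_k}{1+y_k/2}.$$

Thus $y_k\le2/k$.

For $1\le n\le1/\varepsilon$, the sum $S=L_n+\dots+L_{2n}$ has $\mathbb ES\ge np^{2n}\ge cn$. Since $\mathbb EL_k^2\le1+3k$, it also has $\mathbb ES^2\le Cn^3$. The Paley–Zygmund inequality, applied conditionally on $L_n>0$, gives

$$\mathbb P\Big(S\ge\frac{\mathbb ES}{2y_n}\Big)\ge\frac{(\mathbb ES)^2}{4\,\mathbb ES^2}.$$

Hence $\mathbb P(S\ge c_0n^2)\ge c_0/n$ for an absolute $c_0\in(0,1)$. For $n=\lfloor c_0\ell/25\rfloor$, this probability is at least $25/\ell$. The probability of height at least $\ell/3$ is at most $y_{\lfloor\ell/6\rfloor}\le24/\ell$. Subtracting proves (i).

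(ii) A heavy out-tree has $\operatorname{Re}t_j(\omega)\ge c_1\ell^2/2$. An independent copy $t_j'$ equals $1$ with probability at least $\exp(-2)$. So each of the $2\ell$ independent symmetric variables $\xi_j=\omega^j(t_j(\omega)-t_j'(\omega))$ has modulus at least $c\ell^2$ with probability at least $c/\ell$. Lévy's inequality gives

$$\mathbb P\big(\max_j|\xi_j|>x\big)\le2\,\mathbb P\Big(\Big|\sum_j\xi_j\Big|>x\Big)\le4\,\mathbb P\big(|\hat t(\omega)|>x/2\big).$$

Thus $|\hat t(\omega)|\ge c\ell^2$ with probability at least $c$. The same holds, independently, for $\hat s(\omega)$. Since $|\phi(\omega)|\le C\ell$, we obtain $|\rho_\gamma(\omega)/\phi(\omega)|\ge c\ell^2$ with probability at least $c$.

To control the phase, move every out-tree two steps forward along the cycle, leaving the in-trees in place. This preserves the law and multiplies $\rho_\gamma(\omega)$ by $\exp(2\pi i/\ell)$. At least a quarter of the $\ell$ rotations put the argument of $\rho_\gamma(\omega)/\phi(\omega)$ within $\pi/3$ of $\pi$. $\square$

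Let $\theta(\omega)$ be the angular distance from $\omega$ to $\{1,-1\}$. Scores are small when this distance is large.

**Lemma 3.3.** *If $d<1$ and $K\ge1$, then*

$$\mathbb E\sum_{\theta(\omega)\ge K\varepsilon}\psi(\omega)^2\le\frac C{K\varepsilon^4}.$$

*If also $a=b$, then $\mathbb E\sum_{\operatorname{Re}\omega\le0}\psi(\omega)^2\le C\varepsilon^{-3}$. Both sums run over roots of $\mathcal K$.*

**Proof.** For $|\omega|=1$, the out-tree polynomials of the two types have means

$$m_X=\frac{1+a\omega}{1-p\omega^2},\qquad m_Y=\frac{1+b\omega}{1-p\omega^2}.$$

Their variances are finite, because the trees are subcritical. The compound Poisson formula gives $\nu_X=a(\nu_Y+|m_Y|^2)$ and $\nu_Y=b(\nu_X+|m_X|^2)$. Therefore $\nu:=\nu_X+\nu_Y\le3(|m_X|^2+|m_Y|^2)/\varepsilon$, and

$$\frac{\nu(\omega)}{|\phi(\omega)|}\le\frac3\varepsilon\cdot\frac{|1+d\omega|^2+h^2}{|1+d\omega|\,|1-p\omega^2|}. \tag{12}$$

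The in-trees have the same value of $\nu$.

If $\omega^{2\ell}=1$ and $\omega\ne\pm1$, then $\hat s(\omega)$ and $\hat t(\omega)$ are independent and centered, each with variance $\ell\nu$. Hence $\rho_\gamma(\omega)$ is centered, with variance $\nu^2/4$. The same holds for $\omega=-1$ when $a=b$. Different cycles have independent decorations. So, for any set $\Omega$ of such points,

$$\mathbb E\sum_{\omega\in\Omega}\psi(\omega)^2\le\sum_{\ell\ge1}\frac{p^\ell}\ell\sum_{\substack{\omega\in\Omega\\ \omega^{2\ell}=1}}\frac{\nu(\omega)^2}{4|\phi(\omega)|^2}. \tag{13}$$

Both $|1+d\omega|$ and $|1-p\omega^2|$ are at least $c\theta$, and $h^2\le\varepsilon$. Thus (12) is at most $C/(\varepsilon\theta)$ for $\theta\ge\varepsilon$. The sum of $\theta^{-2}$ over the $2\ell$th roots of unity with $\theta\ge K\varepsilon$ is at most $C\ell/(K\varepsilon)$. Since $\sum_\ell p^\ell\le1/\varepsilon$, the first bound follows from (13).

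If $a=b$, then $h=0$ and $p=d^2$. The right side of (12) becomes $3/(\varepsilon|1-d\omega|)$, which is at most $3/\varepsilon$ when $\operatorname{Re}\omega\le0$. This gives the second bound. $\square$

**Proposition 3.4.** *Let $d<1$ and $1\le K\le\varepsilon^{-1/2}$. With probability at least $1-CK^{-c}$, a dominant root exists and every dominant root lies within angle $K\varepsilon$ of $\{1,-1\}$. If $a=b$, the same holds with $\{1\}$ in place of $\{1,-1\}$.*

**Proof.** Put $\ell_1=K^{-1/5}/\varepsilon\ge\varepsilon^{-9/10}$. Consider the cycles of half-length in $[\ell_1,1/\varepsilon]$ that satisfy the inequality of Lemma 3.2(ii). Their number is Poisson, with mean at least $c\log K-C$. So one exists with probability at least $1-CK^{-c}$.

Another cycle shares the root $\exp(\pi i/\ell)$ only if its half-length is a multiple of $\ell$. The expected number of such pairs of cycles with $\ell\ge\ell_1$ is at most

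$$\sum_{\ell\ge\ell_1}\frac1\ell\sum_{j\ge1}\frac{p^{j\ell}}{j\ell}\le\frac{C\log(1/\varepsilon)}{\ell_1}\le\frac CK.$$

Hence, with probability at least $1-CK^{-c}$, some score is at least $cK^{-2/5}\varepsilon^{-2}$. By Lemma 3.3 and Markov's inequality, a root outside the stated region reaches this score with probability at most $CK^{-1/5}$. $\square$

### 3.3 Balancing the two signs

For equal densities, Propositions 3.1 and 3.4 place $\lambda_2$ near $-1$. To place it near $+1$, we use the fact that $\phi(-1)=2(1-d)/\varepsilon$ vanishes as $d\uparrow1$ with $\varepsilon$ fixed. The score of $-1$ then tends to $+\infty$, provided that $\rho(-1)<0$.

**Lemma 3.5.** *If $a=1+\sqrt\varepsilon$ and $b=1-\sqrt\varepsilon$, then $\mathbb P(\rho(-1)<0)\ge1-C\varepsilon^c$.*

**Proof.** For a cycle of half-length $\ell$, let $n_X,n_Y$ count the nodes of each type in its out-trees, including the roots. Then $\hat t(-1)=n_X-n_Y$ and $\mathbb En_X=\ell(1+b)/\varepsilon$.

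The number $n_Y-\ell$ is the total offspring of the nodes of type $X$. Revealing offspring one node at a time and applying Wald's second identity, we get $n_Y-\ell=an_X+\xi$, with $\mathbb E\xi^2=a\,\mathbb En_X\le4\ell/\varepsilon$. The in-trees obey the same calculation with the types exchanged. Using primes for their variables, we obtain

$$-\hat t(-1)=P+\xi,\qquad \hat s(-1)=P'+\xi',\qquad P=\ell+\sqrt\varepsilon\,n_X,\qquad P'=\ell+\sqrt\varepsilon\,n'_Y.$$

The pairs $(P,\xi)$ and $(P',\xi')$ are independent with the same law, and $\mathbb EP\le3\ell/\sqrt\varepsilon$. Consequently,

$$\mathbb E\,\Big|\rho(-1)+\sum_\gamma\frac{P_\gamma P'_\gamma}{2\ell_\gamma}\Big|\le C\sum_{\ell\ge1}\frac{p^\ell}\ell\cdot\frac{\sqrt\ell}\varepsilon\le C\varepsilon^{-3/2}. \tag{14}$$

Every term $P_\gamma P'_\gamma$ is positive. For $\ell\in[\varepsilon^{-9/10},1/\varepsilon]$, Lemma 3.2(i) shows that a cycle has, with probability at least $c$, both a heavy out-tree rooted in $X$ and a heavy in-tree rooted in $Y$. Such a cycle exists with probability at least $1-C\varepsilon^c$. Its contribution to the sum over $\gamma$ is at least $c\varepsilon\ell^3\ge c\varepsilon^{-17/10}$. By (14), the error reaches this size with probability at most $C\varepsilon^{1/5}$. $\square$

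We will interpolate between the two outcomes. Since $\mathcal K$ has a discrete law, their probabilities can jump at parameters where two scores coincide. Choosing $d$ transcendental makes all these jumps small.

**Lemma 3.6.** *Suppose that $d<1$ is transcendental and $a\ne b$. The probability that $\psi(\omega)=\psi(\omega')>0$ for some roots with $|\arg\omega|\le\sqrt\varepsilon$ and $\operatorname{Re}\omega'<0$ is at most $C\sqrt\varepsilon\log(1/\varepsilon)$.*

**Proof.** By (10), such an equality has the form

$$\sum_\zeta c_\zeta\,\frac{1-p\zeta^2}{1+d\zeta}=0,$$

where $\zeta$ runs over the distinct members of $\{\omega,\bar\omega,\omega',\bar\omega'\}$. The coefficients $c_\zeta$ are algebraic, and they are nonzero because the scores are positive. Define

$$f(x)=\sum_\zeta\frac{c_\zeta}{1+x\zeta}\Big/\sum_\zeta\frac{c_\zeta\zeta^2}{1+x\zeta}.$$

The denominator is a nonzero rational function with algebraic coefficients, so it does not vanish at $d$. The equality therefore says that $f(d)=p$.

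Two rational functions with algebraic coefficients that agree at a transcendental point are identical. So every such equality, in every realization of $\mathcal K$, produces the same function $f$. This function is a ratio of polynomials of degree at most three, and $f(d)=p\ne d^2$. Hence $f(x)=x^2$ has at most five solutions. Comparing residues shows that $f(-1/\omega)=\omega^{-2}$, so $-1/\omega$ is one of them. Thus $\omega$ belongs to a deterministic set of at most five points.

Since $\psi(1)<0$, we have $\omega\ne1$. Its order $m$ is therefore at least $2\pi/\sqrt\varepsilon$. The probability that some cycle has length divisible by $m$ is at most

$$\sum_{j\ge1}\frac{2p^{jm/2}}{jm}\le\frac2m\log\frac1\varepsilon.$$

Summing over the five points completes the proof. $\square$

**Proof of Theorem 2.4.** Fix a small $\eta>0$. Choose $\varepsilon_0\le\eta^2$ so that, for all $\varepsilon\le\varepsilon_0$, the exceptional probabilities in Lemmas 3.5 and 3.6 and in Proposition 3.4 with $K=\varepsilon^{-1/2}$ are at most $\eta/2$.

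Let $E_\pm$ be the event that a dominant root exists and that $-\bar\omega$ is within angle $\eta$ of $\pm1$ for every dominant root $\omega$. For a fixed finite collection, membership in $E_\pm$ is an open condition on $(a,b)$. The probability of each collection is continuous in $(a,b)$. By Fatou's lemma, $\mathbb P(E_+)$ and $\mathbb P(E_-)$ are lower semicontinuous.

First keep $ab=1-\varepsilon_0$ and $a>b$, and let $d\uparrow1$. For a fixed collection with $\rho(-1)<0$, the score $\psi(-1)$ tends to $+\infty$, while all other scores stay bounded. By Lemma 3.5 and Fatou's lemma, we can fix a transcendental $d\in(\sqrt{1-\varepsilon_0},1)$ for which $\mathbb P(E_+)\ge1-\eta$.

Now keep this $d$ fixed, and consider the segment

$$(a,b)=(d+h,\,d-h),\qquad 0\le h\le h_0:=\sqrt{d^2-1+\varepsilon_0}.$$

Along it, $0<\varepsilon\le\varepsilon_0$. The choice of $d$, Proposition 3.4 and Lemma 3.6 give

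$$\mathbb P_{h_0}(E_+)\ge1-\eta,\qquad \mathbb P_0(E_-)\ge1-\eta,\qquad \mathbb P_h(E_+)+\mathbb P_h(E_-)\ge1-\eta\quad\text{for all }h.$$

The two sets

$$\{h:\mathbb P_h(E_+)>q-2\eta\},\qquad\{h:\mathbb P_h(E_-)>1-q-2\eta\}$$

are therefore nonempty and relatively open, and they cover $[0,h_0]$. By connectedness, they share a point $h$. For $q=0$, we can take $h=0$.

Choose density pairs with $a_N\to d+h$ and $b_N\to d-h$. Both limits are within $2\eta$ of one. Proposition 3.1 gives

$$\liminf_N\mathbb P(|\lambda_2-1|\le2\eta)\ge q-2\eta,\qquad \liminf_N\mathbb P(|\lambda_2+1|\le2\eta)\ge1-q-2\eta.$$

Letting $\eta$ tend to zero sufficiently slowly with $N$ proves the theorem. $\square$

## 4. Discussion

### 4.1 Comparison with the conjectured robustness

Theorem 2.2 confirms the rate in part (iv) of the conjecture in [13], and shows that the worst densities tend to $\alpha=\beta=\sqrt2-1$. Corollary 2.5 disproves part (v): the logarithm can be replaced by $1+o(1)$, and by no smaller constant.

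Part (ii) holds for $\lambda_1$ uniformly. It holds for $\lambda_2$ whenever $\liminf\mu_2>1$, and in particular when the densities converge to any point other than $(1,1)$. It does not hold uniformly for $\lambda_2$, since the worst error tends to $2$.

The construction also bears on part (iii), which predicts unimodal standard deviation surfaces. Take $q=1/2$, fix a small $\eta$, and extend the segment of Section 3.3 by the symmetry $\alpha\leftrightarrow\beta$. For large $N$, this gives a line on which $\sigma_2$ is close to one at two points and close to zero at their midpoint. The surface therefore has cross-sections that are not unimodal.

We have not addressed the monotonicity in $N$ asserted in part (iv), or the predictions about $\lambda_j$ for $j\ge3$. The proof of Theorem 2.4 gives no rate of convergence.

### 4.2 Comparison with random graph approaches

The order $N^{-1/2}$ in Theorem 2.2 has the same origin as in [9]: fixing the edge counts removes the linear term. The additional work here is to obtain uniformity, including very unequal densities and nearly coincident leading eigenvalues. Section 2.2 adapts the method of [1, 2]. The relation (11) between the spectrum of a complement and the walk generating function is classical [5].

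The main new step is the identification of the eigenvalue of largest modulus among those near the unit circle. The roots of unity described in [2] are indistinguishable by modulus. Passing to the complement separates them at order $1/N$, through trees that have no effect on the nonzero spectrum of $H$. For example, let $a_N=b_N\to\sqrt{1-\varepsilon}$, with $\varepsilon>0$ small and fixed. Propositions 3.1 and 3.4 give

$$\limsup_{N\to\infty}\mathbb P\big(|\lambda_2+1|>2K\varepsilon\big)\le CK^{-c}\qquad(1\le K\le\varepsilon^{-1/2}),$$

whereas the mean matrix predicts the value $\sqrt{1-\varepsilon}$.

## Appendix A: Fixed edge counts and independent edges

The following argument combines symmetrization with Markov's inequality for polynomials, as in [12]. Related comparisons appear in [6].

**Lemma A.** *Let $f$ be a polynomial of degree at most $m$, where $m\ge1$, that is nonnegative on $\{0,1\}^n$. Its average over vectors with exactly $k$ ones is at most $Cm^2$ times its expectation under independent Bernoulli$(k/n)$ coordinates.*

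**Proof.** We may assume $0<k<n$. The average $g(j)$ of $f$ over vectors with $j$ ones is a polynomial in $j$ of degree at most $m$. It is nonnegative at $0,\dots,n$.

Put $s^2=k(n-k)/n$. The interval $I=[k-s,k+s]$ lies in $[0,n]$. By Stirling's formula, each integer in $I$ has binomial probability at least $c/s$. If $s\le4m^2$, the term $j=k$ alone proves the claim.

Otherwise, let $g_*=\max_I|g|$. Markov's inequality for polynomials gives $|g'|\le m^2g_*/s$ on $I$. So $|g|\ge g_*/2$ on a subinterval of length $s/(2m^2)$, which contains at least $s/(4m^2)$ integers. These contribute at least $cg_*/m^2\ge cg(k)/m^2$ to the binomial expectation of $g$. $\square$

Applying the lemma to $A$ and then to $B$ gives the factor $Cm^4$ used in Section 2.

## Appendix B: Walks and cycles of missing edges

We record the facts about sparse graphs used above. They follow from the usual moment and branching arguments; compare [2, 11] for independent edges.

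**Lemma B.** *Suppose that $a_N\to a$ and $b_N\to b$ in $[0,\infty)$, and put $p=ab$.*

*(i) For fixed $k$, the number of walks in $H$ with $k$ edges starting in $X$, divided by $N$, tends in probability to $a^{\lceil k/2\rceil}b^{\lfloor k/2\rfloor}$. The same holds for paths, and for $Y$ with $a,b$ exchanged. The numbers of cycles of lengths $2\ell$ converge jointly to independent Poisson variables with means $p^\ell/\ell$. With probability tending to one, every closed walk of a given length winds around a single cycle.*

*(ii) Suppose that $0<p<1$. With probability tending to one, for each cycle of $H$, the walks that meet it form a decorated cycle, and these decorated cycles are disjoint. Their collection, up to isomorphism, converges in total variation to $\mathcal K$.*

**Proof.** Prescribe $i$ edges from $X$ to $Y$ and $j$ edges from $Y$ to $X$. The probability that all belong to $H$ is at most $a_N^ib_N^jN^{-i-j}$. For fixed $i,j$, it equals $(a^ib^j+o(1))N^{-i-j}$. In particular, any fixed graph with more edges than nodes occurs with probability $O(1/N)$. This proves the assertion about closed walks.

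The same formula gives the expected number of paths. In the second moment, intersecting pairs of paths contribute $O(N)$, so the variance is $o(N^2)$. The expected number of walks of a fixed length that are not paths is $O(1)$.

There are $(N(N-1)\cdots(N-\ell+1))^2/\ell$ possible cycles of length $2\ell$. Their expected number in $H$ is at most $(a_Nb_N)^\ell/\ell$, and tends to $p^\ell/\ell$. Intersecting cycles contribute $o(1)$ to each joint factorial moment, while disjoint cycles give the factorial moments of independent Poisson variables. This proves (i).

For (ii), condition on the presence of finitely many prescribed disjoint cycles. The remaining edges are still uniformly distributed in each block. Explore forwards and backwards from the cycle nodes. During any bounded number of steps, the offspring counts converge to independent Poisson variables with the means specified in Section 3.1. The probability of meeting a previously seen node tends to zero. The limiting trees are almost surely finite, since $p<1$, so the complete explorations converge as well.

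It follows that the joint factorial moments of the counts of decorated cycles of given finite types converge to those for $\mathcal K$. The expected total number of cycles in $H$ tends to $\sum_\ell p^\ell/\ell<\infty$. This is also the sum of the limiting means over all types. Hence the expected number of cycles outside a sufficiently large finite list of types is arbitrarily small.

Finally, two decorated cycles from a finite list intersect with probability $o(1)$, because their union would have more edges than nodes. This proves disjointness and convergence in total variation. $\square$
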